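\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ds}{\mathbb D}
\newcommand{\cone}{\overline{\mathcal Q_+^n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Kalman Filtering with Degenerate Densities:\\
a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yi and Zorzi for the
robust Kalman filter with possibly degenerate densities. The key fact is
that the least favorable covariance differs from the nominal one by a
mapping whose Lipschitz constant, on the whole positive semidefinite cone,
tends to zero with the tolerance. Singular covariances therefore need no
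separate treatment. The nominal model is assumed constant, stabilizable
and detectable, with uncorrelated process and measurement noises and a
nonsingular measurement noise covariance. For every sufficiently small
constant tolerance, the Riccati-like iteration then converges geometrically
to a limit which does not depend on the initial condition. Observability of
the reachable subsystem, assumed in the original theorem, is not required.
\end{abstract}

\begin{IEEEkeywords}
Robust Kalman filtering, Riccati iteration, low-rank filtering,
minimax problem, convergence.
\end{IEEEkeywords}

\section{Introduction}

The Kalman filter is optimal for the model on which it is designed, but its
accuracy can deteriorate when the data come from a different one. Risk
sensitive filters \cite{W} guard against this by giving more weight to large
errors. Levy and Nikoukhah \cite{LN04,LN13} obtained a related filter from a
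game in which an adversary may move the model, at each step, by at most a
tolerance $c$ in Kullback-Leibler divergence. Yi and Zorzi \cite{YZ} extended
this filter to degenerate densities. Its covariance matrices obey a
Riccati-like iteration and may be singular.

The convergence of such iterations has been studied with the contraction
method of Bougerol \cite{B}. Reachable and observable models are treated in
\cite{LZ} for risk sensitive filters and in \cite{ZL,Z} for filters with a
tolerance; degenerate risk sensitive filters are treated in \cite{ZY}. The
result which concerns us is \cite[Theorem 2 and Corollary 2]{YZ}: for a
constant stabilizable model whose reachable subsystem is observable, the
iteration converges from every positive semidefinite initial condition if
$c$ is small. The proof in \cite{YZ} tracks the images of the iterates and
restricts the iteration to the reachable subspace. There it writes an
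$N$-step mapping in terms of block Toeplitz matrices and invokes a
contraction theorem of \cite{ZL} for the Thompson metric. Two further
arguments show that the unreachable part decays and that its effect on the
reachable part vanishes.

This paper replaces all of these steps by one Lipschitz estimate and two
identities for the ordinary Riccati mapping. An order comparison brings every
trajectory near the steady state of the Kalman filter, and there a single
step of the iteration contracts the Frobenius norm in suitable coordinates.
The only filtering result used without proof is the textbook convergence
theorem for the Kalman filter. Under the noise assumptions of \cite{YZ},
recalled in Section \ref{sec:filter}, we obtain geometric convergence for
small $c$ whenever the model is stabilizable and detectable. This contains
the theorem of \cite{YZ}.

Several ingredients are borrowed. The order bound in Lemma \ref{lem:dist}
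appears in the proof of \cite[Lemma 4]{YZ}, and the lower bound by the
Kalman iteration in \cite[Proposition 5.1]{ZL}. The Riccati identities and
the comparison with the steady-state filter are classical, see
\cite{AM,DH}. That global stability survives small perturbations of a
dissipative system is a general principle \cite{SW}, and perturbed Riccati
iterations are studied for other purposes in \cite{SWI,CSW}. What we add is
the Lipschitz estimate of Lemma \ref{lem:dist}, which makes this approach
work for the robust filter regardless of rank.

Section \ref{sec:static} introduces the least favorable covariance through
the static game, and Section \ref{sec:filter} recalls the filter. The
convergence proof is in Section \ref{sec:conv}. Section \ref{sec:ex}
illustrates the hypotheses, and Section \ref{sec:concl} concludes.

{\em Notation:} $\cone$ is the cone of positive semidefinite $n\times n$
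matrices, and $X\leq Y$ means $Y-X\in\cone$. We write $\im(X)$ for the
image, $X^+$ for the pseudoinverse, $\|X\|$ for the spectral norm and
$\|X\|_F$ for the Frobenius norm. Recall that
$\|XYZ\|_F\leq\|X\|\,\|Y\|_F\|Z\|$. A matrix is stable if its eigenvalues lie
in the open unit disk. Results of \cite{YZ} are numbered as in its arXiv
version.

\section{Robust static estimation}\label{sec:static}

Fix $c>0$. For a nonzero $P\in\cone$ and $0\leq\theta<1/\|P\|$, put
$S=(I-\theta P)^{-1}$ and
\begin{equation}\label{gamma}
\gamma(P,\theta):=\tfrac12\left(\tr S-n-\ln\det S\right)
=\tfrac12\sum_{i=1}^n(s_i-1-\ln s_i),
\end{equation}
where $s_i\geq1$ are the eigenvalues of $S$. As a function of $\theta$, this
increases continuously and strictly from $0$ to $\infty$. Hence
$\gamma(P,\theta)=c$ has a unique solution $\theta=\theta(P)>0$. With this
value, define
\begin{equation}\label{tilde}
\tilde P:=SP,\qquad\text{so that}\qquad\theta\tilde P=S-I.
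\end{equation}
For $P=0$ set $\tilde P=0$. Diagonalizing $P$ shows that
$\tilde P=(P^+-\theta H^\top H)^+$, where $H^\top H$ is the orthogonal
projector onto $\im(P)$. Zero eigenvalues of $P$ contribute nothing to
(\ref{gamma}). Thus (\ref{gamma}) and (\ref{tilde}) are the formulas of
\cite{YZ}, with multiplier $\lambda=1/\theta$, written without
pseudoinverses.

The rest of this section explains why $\tilde P$ is least favorable; it is
not needed for the convergence proof. Let $f$ be a possibly degenerate
Gaussian density of $(x,y)$, with mean $(m_x,m_y)$ and covariance blocks
$K_x$, $K_{xy}=K_{yx}^\top$ and $K_y>0$. Let $\mathcal B$ consist of the
Gaussian densities $\tilde f$ with the same support as $f$ and
$\Ds(\tilde f,f):=\mathbb E_{\tilde f}\ln(\tilde f/f)\leq c$. The cost of an
estimator $g$ is
$J(\tilde f,g)=\frac12\mathbb E_{\tilde f}\|x-g(y)\|^2$.

\begin{theorem}[{\cite[Theorem 1]{YZ}}]\label{th:static}
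Assume that $P:=K_x-K_{xy}K_y^{-1}K_{yx}$ is nonzero. Let
$g^0(y)=m_x+K_{xy}K_y^{-1}(y-m_y)$, and let $\tilde f^0$ be the Gaussian
density obtained from $f$ by replacing $K_x$ with $K_x+\tilde P-P$. Then
$\Ds(\tilde f^0,f)=c$, and
\[
J(\tilde f,g^0)\leq J(\tilde f^0,g^0)\leq J(\tilde f^0,g)
\]
for every $\tilde f\in\mathcal B$ and every estimator $g$.
\end{theorem}

\begin{IEEEproof}
We use the standard exponential change of measure, cf.\ \cite{LN04}. Under
$f$, the error $e=x-g^0(y)$ has law $\mathcal N(0,P)$ and is independent of
$y$. Multiply $f$ by $(\det S)^{-1/2}\exp(\theta\|e\|^2/2)$. In an eigenbasis
of $P$, this changes each variance $p_i\geq0$ of $e$ into
$p_i/(1-\theta p_i)$, while preserving the total mass, the independence and
the law of $y$. The result is therefore $\tilde f^0$. In particular $g^0(y)$
is the conditional mean of $x$ under $\tilde f^0$, which gives the second
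inequality. Moreover,
\[
\Ds(\tilde f,f)=\Ds(\tilde f,\tilde f^0)+\theta J(\tilde f,g^0)
-\tfrac12\ln\det S.
\]
For $\tilde f=\tilde f^0$ the right side is $\gamma(P,\theta)=c$, by
(\ref{tilde}). Subtraction gives
$\theta[J(\tilde f^0,g^0)-J(\tilde f,g^0)]
=c-\Ds(\tilde f,f)+\Ds(\tilde f,\tilde f^0)\geq0$.
\end{IEEEproof}

\section{The robust Kalman filter}\label{sec:filter}

Consider the nominal model
\[
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\]
where $x_t\in\mathbb R^n$ and $v_t$ is normalized white Gaussian noise. As in
\cite[Section VI]{YZ}, we assume throughout that $R:=DD^\top>0$ and
$BD^\top=0$. (If $BD^\top\neq0$, one first replaces $A$ by
$A-BD^\top R^{-1}C$ and $B$ by $B(I-D^\top R^{-1}D)$. All hypotheses then
refer to the new matrices.) For $X\in\cone$, define the Kalman gain, the
closed-loop matrix and the Riccati mapping by
\[
G_X=AXC^\top(CXC^\top+R)^{-1},\qquad F_X=A-G_XC,\qquad
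r(X)=F_XXA^\top+BB^\top.
\]
The mapping $r$ sends $\cone$ into itself. The robust filter of \cite{YZ}
solves the static game at each step. With a constant tolerance $c$, it reads
$\hat x_{t+1}=A\hat x_t+G_{\tilde P_t}(y_t-C\hat x_t)$, where
\begin{equation}\label{iter}
P_{t+1}=r(\tilde P_t),\qquad P_0\in\cone,
\end{equation}
and $\tilde P_t$ is obtained from $P_t$ through (\ref{tilde}).

We shall use the following classical result on the ordinary filter
\cite[Section 4.4]{AM}, \cite{LR}. If $(A,B)$ is stabilizable and $(A,C)$ is
detectable, then $r$ has a unique fixed point $\bar P\in\cone$, the iterates
$r^t(0)$ converge to $\bar P$, and $\bar F:=F_{\bar P}$ is stable.

\section{Convergence analysis}\label{sec:conv}

Write $\Delta(P):=\tilde P-P$, and let $\rho>1$ be the solution of
\begin{equation}\label{rho}
\rho-1-\ln\rho=2c.
\end{equation}
Then $\rho$ increases with $c$, and $\rho\to1$ as $c\to0$. Two trajectories
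of (\ref{iter}) generally produce different values of $\theta$, so estimates
for a fixed $\theta$ are not enough to compare them. The first lemma takes
the dependence of $\theta$ on $P$ into account.

\begin{lemma}\label{lem:dist}
Let $\ell:=(\rho-1)(2\rho+1)$. For all $P,P'\in\cone$,
\begin{equation}\label{dist}
P\leq\tilde P\leq\rho P,\qquad
\|\Delta(P)-\Delta(P')\|_F\leq\ell\,\|P-P'\|_F.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $P\neq0$, the terms of the sum in (\ref{gamma}) are nonnegative and add
up to $2c$. Hence $I\leq S\leq\rho I$. Since $S$ commutes with $P$, the first
claim follows. It implies $\|\Delta(P)\|_F\leq(\rho-1)\|P\|_F$, which settles
the second claim when one of the two matrices is zero.

Otherwise, the segment joining them consists of nonzero matrices of $\cone$.
Let $P$ move along it with velocity $\dot P=Z$, the difference of the
endpoints. For any differentiable choice of $\theta$ we have
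$\dot S=S(\dot\theta P+\theta Z)S$. Using (\ref{tilde}), we get
\[
2\dot\gamma=\tr\big[(S^2-S)(\dot\theta P+\theta Z)\big]
=\theta\big[\dot\theta\,\|\tilde P\|_F^2+\theta\tr(\tilde PSZ)\big].
\]
The coefficient of $\dot\theta$ is positive at $\theta=\theta(P)$, so
$\theta(P)$ is smooth by the implicit function theorem. For this choice
$\dot\gamma=0$, and the Cauchy-Schwarz inequality yields
$|\dot\theta|\,\|\tilde P\|_F\leq\theta\rho\|Z\|_F$. As
$\|\theta\tilde P\|=\|S-I\|\leq\rho-1$, it follows that
\[
\|\dot\theta\tilde P^2\|_F\leq|\dot\theta|\,\|\tilde P\|_F\|\tilde P\|
\leq\rho(\rho-1)\|Z\|_F.
\]
The derivative of $\Delta=SP-P$ is
\[
\dot\Delta=\dot\theta\tilde P^2+SZS-Z
=\dot\theta\tilde P^2+(S-I)ZS+Z(S-I).
\]
Thus $\|\dot\Delta\|_F\leq(\rho-1)(\rho+\rho+1)\|Z\|_F$, and it remains to
integrate along the segment.
\end{IEEEproof}

The second lemma collects standard properties of $r$. Put
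$M:=C^\top R^{-1}C$.

\begin{lemma}\label{lem:ric}
For all $X,Y\in\cone$,
\begin{align}
r(X)-r(Y)&=F_X(X-Y)F_Y^\top,\label{diff}\\
r(X)-r(Y)&\leq F_Y(X-Y)F_Y^\top,\label{tan}\\
\|F_X\|&\leq\|F_Y\|\,(1+\|M\|\,\|X-Y\|).\label{loop}
\end{align}
In particular, $X\leq Y$ implies $r(X)\leq r(Y)$.
\end{lemma}

\begin{IEEEproof}
Let $N=C^\top(CXC^\top+R)^{-1}C$, so that $0\leq N\leq M$ and $N(I+XM)=M$.
Since $F_X=A(I-XN)$, we have $A=F_X(I+XM)$, and likewise $A=F_Y(I+YM)$. By
the symmetry of $r(Y)$,
\[
r(X)-r(Y)=F_XXA^\top-AYF_Y^\top
=F_X\big[X(I+MY)-(I+XM)Y\big]F_Y^\top,
\]
which is (\ref{diff}). Next,
\[
F_X=F_Y(I+YM)(I-XN)=F_Y\big[I-(X-Y)N\big],
\]
because $M(I-XN)=N$. This gives (\ref{loop}). Inserting it in (\ref{diff})
gives (\ref{tan}), since $(X-Y)N(X-Y)\geq0$. The last claim follows from
(\ref{tan}).
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $(A,B)$ be stabilizable and $(A,C)$ detectable. There is $c_{MAX}>0$ with
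the following property. For each $c\in(0,c_{MAX})$ there are
$P_\infty\in\cone$ and $\eta\in(0,1)$ such that, for every $P_0\in\cone$,
iteration (\ref{iter}) satisfies
\[
\|P_t-P_\infty\|=O(\eta^t).
\]
Moreover, $\im(P_\infty)=\im(\bar P)$, and the gains $G_{\tilde P_t}$
converge to a matrix $G_\infty$ for which $A-G_\infty C$ is stable.
\end{theorem}

\begin{IEEEproof}
Since $\bar F$ is stable, there is an invertible $T$ with
$\alpha:=\|T\bar FT^{-1}\|<1$. For instance, take $T=W^{-1/2}$ where
$W=\bar FW\bar F^\top+I$. We pass to the coordinates $Tx$, replacing
$(A,B,C)$ by $(TAT^{-1},TB,CT^{-1})$ and each covariance $X$ by $TXT^\top$.
The iteration keeps the form (\ref{iter}), with $\tilde P=P+\Delta(P)$, once
$\Delta$ is replaced by $P\mapsto T\Delta(T^{-1}PT^{-\top})T^\top$. This
mapping satisfies (\ref{dist}) with $\kappa\ell$ in place of $\ell$, where
$\kappa=\|T\|^2\|T^{-1}\|^2$, and we use nothing else about it. From now on
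all matrices refer to the new coordinates, so that $\|\bar F\|=\alpha$.

Set
\[
\delta:=\frac{(\rho-1)\|\bar P\|}{1-\rho\alpha^2},\qquad
\beta:=\alpha(1+\|M\|\delta).
\]
As $c\to0$, we have $\rho\to1$, $\ell\to0$ and $\beta\to\alpha$. Hence there
is $c_{MAX}>0$ such that every $c\in(0,c_{MAX})$ satisfies
\begin{equation}\label{small}
\rho\alpha^2<1,\qquad\beta^2(1+\kappa\ell)<1.
\end{equation}
Fix such a $c$, and choose $\eta$ with $\beta^2(1+\kappa\ell)<\eta<1$.

{\em Step 1: every trajectory comes close to $\bar P$.}
By (\ref{dist}) and the monotonicity of $r$, induction gives
$\tilde P_t\geq P_t\geq r^t(0)$, and $r^t(0)\to\bar P$. In the other
direction, $\tilde P_{t+1}\leq\rho\,r(\tilde P_t)$ and (\ref{tan}) give
\[
\tilde P_{t+1}-\bar P\leq
\rho\bar F(\tilde P_t-\bar P)\bar F^\top+(\rho-1)\bar P.
\]
By induction,
$\tilde P_t-\bar P\leq\big[(\rho\alpha^2)^t\|\tilde P_0-\bar P\|+\delta\big]I$.
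The two bounds show that $\limsup_t\|\tilde P_t-\bar P\|\leq\delta$.
Therefore, by (\ref{loop}),
\begin{equation}\label{beta}
\limsup_{t\to\infty}\|F_{\tilde P_t}\|\leq\beta.
\end{equation}

{\em Step 2: any two trajectories merge.}
Let $P_t$ and $P'_t$ both obey (\ref{iter}). By (\ref{diff}), (\ref{dist})
and (\ref{beta}), for all large $t$,
\[
\|P_{t+1}-P'_{t+1}\|_F
\leq\|F_{\tilde P_t}\|\,\|F_{\tilde P'_t}\|\,(1+\kappa\ell)\,\|P_t-P'_t\|_F
\leq\eta\,\|P_t-P'_t\|_F.
\]
The choice $P'_t=P_{t+1}$ shows that $\|P_{t+1}-P_t\|_F=O(\eta^t)$. So $P_t$
converges at this rate to some $P_\infty\in\cone$. An arbitrary choice of
$P'_0$ shows that the limit does not depend on $P_0$. The gains converge by
continuity, and (\ref{beta}) gives $\|A-G_\infty C\|\leq\beta<1$.

{\em Step 3: the image of the limit.}
Take $Y=\bar P$ in (\ref{tan}). For $X=0$ we find
$\bar F\bar P\bar F^\top\leq\bar P$. For $X=a\bar P$ with $a\geq1$ we then
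find $r(a\bar P)\leq a\bar P$. By induction, the trajectory starting at
$P_0=\bar P$ satisfies
\[
\bar P\leq P_t\leq\rho^t\bar P.
\]
The upper bound shows that $\ker\bar P$ lies in the kernel of every $P_t$,
hence in $\ker P_\infty$. The lower bound gives $P_\infty\geq\bar P$, hence
the opposite inclusion. So $\im(P_\infty)=\im(\bar P)$.

All these conclusions are preserved on returning to the original coordinates.
\end{IEEEproof}

We now recover the statement of Yi and Zorzi. Let the columns of $U$ and $V$
be orthonormal bases of $\im(\bar P)$ and of its orthogonal complement.

\begin{corollary}[{\cite[Theorem 2 and Corollary 2]{YZ}}]
Let $(A,B)$ be stabilizable, with an observable reachable subsystem. There is
$c_{MAX}>0$ such that, for each $c\in(0,c_{MAX})$, a single matrix
$P^R_\infty>0$ satisfies
\[
U^\top P_tU\to P_\infty^R,\qquad V^\top P_tV\to0,\qquad
P_t\to UP^R_\infty U^\top
\]
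for all $P_0\in\cone$.
\end{corollary}

\begin{IEEEproof}
Let $Av=\mu v$ and $Cv=0$, with $|\mu|\geq1$. The mapping induced by $A$
modulo the reachable subspace is stable, so $v$ lies in the (complexified)
reachable subspace. Observability of the reachable subsystem forces $v=0$.
Thus $(A,C)$ is detectable and Theorem \ref{th:main} applies. Since
$\im(P_\infty)=\im(U)$, the matrix $P^R_\infty:=U^\top P_\infty U$ is
positive definite and $P_\infty=UP^R_\infty U^\top$.
\end{IEEEproof}

\begin{remark}
The threshold is computable. Any $\rho>1$ satisfying (\ref{small}) yields an
admissible value $c_{MAX}=(\rho-1-\ln\rho)/2$, because the left sides in
(\ref{small}) are nondecreasing in $\rho$. This value can be very
conservative. The theorem of \cite{YZ} asserts only that a threshold exists.
A numerical value is proposed separately in \cite[Remark 5]{YZ}, for initial
conditions with image in $\im(U)$, and we do not claim to recover that value.
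\end{remark}

\section{Examples}\label{sec:ex}

The hypotheses of Theorem \ref{th:main} are strictly weaker than those of
\cite{YZ}. Take $A=\mathrm{diag}(2,1/2)$, $B=[\,I_2\;\;0\,]$, $C=[\,1\;\;0\,]$
and $D=[\,0\;\;0\;\;1\,]$. This model is reachable and detectable but not
observable. It is covered by Theorem \ref{th:main} and not by
\cite[Theorem 2]{YZ}.

On the other hand, the restriction on $c$ cannot be removed from
Theorem \ref{th:main}. Take $n=1$, $A=a$ with $0<|a|<1$, $B=0$ and $C=D=1$.
Then $\tilde P=\rho P$, and (\ref{iter}) becomes
\[
P_{t+1}=\frac{a^2\rho P_t}{1+\rho P_t}.
\]
If $c$ is so large that $a^2\rho>1$, both $0$ and $a^2-1/\rho$ are fixed
points, and the limit depends on $P_0$.

\section{Conclusions}\label{sec:concl}

We have proved the convergence of the robust Kalman filter with degenerate
densities by treating its iteration as a small Lipschitz perturbation of the
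ordinary Riccati iteration. The proof covers constant, stabilizable and
detectable models with $BD^\top=0$ and $DD^\top>0$, for a sufficiently small
tolerance, and it gives a geometric rate. The ambiguity set enters only
through the two bounds in (\ref{dist}). The argument does not identify the
largest tolerance for which convergence holds.

\begin{thebibliography}{99}

\bibitem{W} P. Whittle, \emph{Risk-Sensitive Optimal Control}. Wiley, 1990.

\bibitem{LN04} B. C. Levy and R. Nikoukhah, ``Robust least-squares estimation
with a relative entropy constraint,'' \emph{IEEE Trans. Inf. Theory},
vol. 50, pp. 89--104, 2004.

\bibitem{LN13} B. C. Levy and R. Nikoukhah, ``Robust state space filtering
under incremental model perturbations subject to a relative entropy
tolerance,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 682--695, 2013.

\bibitem{YZ} S. Yi and M. Zorzi, ``Robust Kalman filtering under model
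uncertainty: the case of degenerate densities,'' \emph{IEEE Trans. Autom.
Control}, vol. 67, pp. 3458--3471, 2022; arXiv:2108.11266.

\bibitem{B} P. Bougerol, ``Kalman filtering with random coefficients and
contractions,'' \emph{SIAM J. Control Optim.}, vol. 31, pp. 942--959, 1993.

\bibitem{LZ} B. C. Levy and M. Zorzi, ``A contraction analysis of the
convergence of risk-sensitive filters,'' \emph{SIAM J. Control Optim.},
vol. 54, pp. 2154--2173, 2016.

\bibitem{ZL} M. Zorzi and B. C. Levy, ``On the convergence of a risk
sensitive like filter,'' in \emph{Proc. IEEE Conf. Decision and Control},
2015; arXiv:1503.07336.

\bibitem{Z} M. Zorzi, ``Convergence analysis of a family of robust Kalman
filters based on the contraction principle,'' \emph{SIAM J. Control Optim.},
vol. 55, 2017; arXiv:1705.05286.

\bibitem{ZY} M. Zorzi and S. Yi, ``On the convergence of degenerate risk
sensitive filters,'' \emph{Syst. Control Lett.}, 2024.

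\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}.
Prentice-Hall, 1979.

\bibitem{DH} P. Del Moral and E. Horton, ``A note on Riccati matrix
difference equations,'' \emph{SIAM J. Control Optim.}, vol. 60, 2022.

\bibitem{SW} H. L. Smith and P. Waltman, ``Perturbation of a globally stable
steady state,'' \emph{Proc. Amer. Math. Soc.}, vol. 127, pp. 447--453, 1999.

\bibitem{SWI} B. Song, C. Wu, and A. Iannelli, ``Convergence and robustness
of value and policy iteration for the linear quadratic regulator,''
arXiv:2411.04548, 2024.

\bibitem{CSW} X. Cheng, D. Sanz-Alonso, and N. Waniorek, ``Time-uniform
accuracy of ensemble Kalman filters with localization,'' arXiv:2609.23927,
2026.

\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}.
Oxford University Press, 1995.

\end{thebibliography}
\end{document}
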